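\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cadm}{\mathrm{cADM}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dive}{div}

\title[A short proof of the Benamou--Brenier formula for linear systems]{On the Benamou--Brenier formula for linear control systems: a short proof without superposition}
\author{Claude}
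\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of a theorem of Einav, Jiang and M\'esz\'aros: the static and dynamic optimal transport problems attached to a controllable non-autonomous linear system with an $L^p$ control cost have the same value, and both admit minimisers. Neither the superposition principle nor any measure on a space of paths is used. Instead, we add a small constant to the mollified density. The velocity field then has a global classical flow, and the added mass, although infinite, is disposed of by an inequality between marginals. One compactness argument in $\R^{d}\times\R^d$ gives the equality and both minimisers.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The cost of moving one probability measure onto another can be computed in two ways. One may pair initial and final positions, as Monge and Kantorovich did, or one may minimise an action among the solutions of a continuity equation. For the cost $|x-y|^2$ the two answers agree by the formula of Benamou and Brenier \cite{BB00}, and the same holds for $|x-y|^p$ with $p>1$ (cf. \cite{AGS08,San15}).

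The question changes when the particles are carried by a drift and can be steered in only some directions. Einav, Jiang and M\'esz\'aros \cite{EJM25} showed that the formula survives when the particles obey a controllable linear system with time-dependent coefficients. The purpose of this paper is to prove their theorem by elementary means.

\subsection*{The two transport problems and the main theorem}

Fix $T>0$, integers $1\le n\le d$, an exponent $p>1$ and its conjugate $q=p/(p-1)$. Given $M:[0,T]\to\R^{d\times d}$ and $N:[0,T]\to\R^{d\times n}$, the particles move according to
\begin{equation}\label{eq:system}
\gamma'(t)=M(t)\gamma(t)+N(t)\alpha(t),\qquad t\in(0,T),
\end{equation}
with $\gamma\in W^{1,p}(0,T;\R^d)$ and $\alpha\in L^p(0,T;\R^n)$. Steering $x$ to $y$ costs
\[
c_p(x,y):=\inf\left\{\int_0^T|\alpha(t)|^p\dd t\ :\ (\gamma,\alpha)\text{ solves \eqref{eq:system}},\ \gamma(0)=x,\ \gamma(T)=y\right\}.
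\]
Let $\mu,\nu$ belong to $\PP_p(\R^d)$, the set of Borel probability measures with finite $p$-th moment, and let $\Pi(\mu,\nu)$ be the set of probability measures on $\R^d\times\R^d$ with marginals $\mu$ and $\nu$. The \emph{static} problem is
\begin{equation}\label{eq:static}
\CC_p(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int c_p(x,y)\dd\pi(x,y).
\end{equation}
Let $\cadm(\mu,\nu)$ consist of the pairs $(\rho,u)$ with the following properties. The curve $\rho:[0,T]\to\PP_p(\R^d)$ is narrowly continuous and joins $\rho_0=\mu$ to $\rho_T=\nu$, the field $u:[0,T]\times\R^d\to\R^n$ is Borel, $\int_0^T\!\int(|x|^p+|u_t|^p)\dd\rho_t\dd t<\infty$, and
\begin{equation}\label{eq:CE}
\int_0^T\!\!\int\Big(\partial_t\varphi+\nabla\varphi\cdot\big(M(t)x+N(t)u_t(x)\big)\Big)\dd\rho_t(x)\dd t=0
\qquad\text{for all }\varphi\in C^1_c((0,T)\times\R^d).
\end{equation}
Here and below $u_t=u(t,\cdot)$, and $\nabla$ and $\dive$ act on the space variable. As the velocity is integrable, \eqref{eq:CE} is equivalent to the distributional formulation with $\varphi\in C_c^\infty$. The \emph{dynamic} problem is
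\begin{equation}\label{eq:dynamic}
\D_p(\mu,\nu):=\inf_{(\rho,u)\in\cadm(\mu,\nu)}\A(\rho,u),\qquad \A(\rho,u):=\int_0^T\!\!\int|u_t|^p\dd\rho_t\dd t .
\end{equation}

\begin{theorem}[{\cite[Theorems 1.1 and 1.2]{EJM25}}]\label{thm:main}
Suppose that $M$ and $N$ satisfy the generalised Kalman rank condition, Assumption \ref{asmp} below. For every $p>1$ and all $\mu,\nu\in\PP_p(\R^d)$, the set $\cadm(\mu,\nu)$ is non-empty, the infima in \eqref{eq:static} and \eqref{eq:dynamic} are attained, and
\[
\CC_p(\mu,\nu)=\D_p(\mu,\nu)<\infty .
\]
\end{theorem}

\begin{remark}
The proof applies without change to every controllable system with continuous coefficients; see Remark \ref{rem:general}.
\end{remark}

\subsection*{Earlier work related to the main theorem}

The following papers are the nearest to the present one.

\begin{itemize}
\item Chen, Georgiou and Pavon \cite{CGP17} study $p=2$ with absolutely continuous marginals. The cost is then an explicit quadratic form, and a linear change of variables turns the static problem into the usual quadratic one. For $p=2$ and the double integrator, the equivalence for general marginals is proved by Brigati, Maas and Quattrocchi \cite{BMQ25}.
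\item Elamvazhuthi \cite{Ela25}, extending and simplifying \cite{ELLO23}, treats autonomous control-affine systems with general running costs. There the dynamic cost is bounded by the static one through Young measures and a measurable selection of optimal trajectories. The converse comes from the superposition principle.
\item The proof of Theorem \ref{thm:main} in \cite{EJM25} obtains continuous optimal controls from Lagrange multipliers in $L^p$. It then constructs measures on the set of optimal trajectories as limits of empirical measures, and disintegrates them to get $\D_p\le\CC_p$. The converse is again deduced from the superposition principle.
\end{itemize}

The superposition principle \cite[Theorem 8.2.1]{AGS08} thus carries the harder inequality, $\CC_p\le\D_p$, in both \cite{Ela25} and \cite{EJM25}. Its proof has four stages. One mollifies the solution. One represents the mollified solution by characteristics, which takes a uniqueness theorem and a non-explosion argument because the velocity is only locally Lipschitz \cite[Propositions 8.1.7 and 8.1.8]{AGS08}. One proves tightness on the space of paths. Finally, one shows that the limit is concentrated on integral curves of the original Borel field.

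\subsection*{The ideas of the proof and what is new in it}

We keep the mollification and replace the other three stages by Liouville's formula and a comparison of marginals.

In the frame that moves with the drift, the system reads $\gamma'=B(t)\alpha$. The continuity equation becomes $\partial_t\rho+\dive(B(t)m)=0$, with $m=u\rho$. Two operations preserve this equation and do not increase the action $\iint|m|^p/\rho^{p-1}$: convolving $\rho$ and $m$ with a mollifier $\chi_\eps$, and \emph{adding the constant $\eps$ to the density while leaving $m$ alone}. After both, the velocity is globally Lipschitz in space. Its flow consists of trajectories of the control system, and it carries $\chi_\eps*\mu+\eps$ onto $\chi_\eps*\nu+\eps$.

These two measures have infinite mass, so we transport only the part $\chi_\eps*\mu$. We do not know where this part arrives, but its image is at most $\chi_\eps*\nu+\eps$. In the limit we obtain a probability measure that is at most $\nu$, and is therefore equal to $\nu$. The bound on the image does not involve $(\rho,u)$. The limit can therefore be taken along a minimising sequence, and it produces an optimal plan as well.

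Several ingredients are borrowed. Following the flow of a flux divided by a density goes back to Moser \cite{Mos65} (see also \cite{DM90}), and its combination with mollification is the textbook route to the classical formula \cite[Chapter 8]{AGS08}, \cite[Chapter 5]{San15}. Making the mollified density positive by adding a small finite measure is also a known device; see for instance \cite{BCF22}, which builds on \cite{Man07}. The moving frame, the use of the rank condition and the form of the optimal control are standard in linear control theory \cite{Son98}, and all three appear in \cite[\S2]{EJM25}. For $\D_p\le\CC_p$ we average the optimal controls, as in \cite{Ela25,EJM25}, and write the average as a conditional expectation. The contribution of this paper is the use of a constant background together with the one-sided bound on the marginal, and the resulting reduction of the theorem to one compactness argument in $\R^d\times\R^d$. The method uses linearity, and does not address the nonlinear systems of \cite{ELLO23,Ela25}.

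No theorem of optimal transport or of control theory is quoted in the proof. Besides basic integration theory, it uses flows of globally Lipschitz vector fields, conditional expectation, and Prokhorov's theorem in Euclidean space.

\subsection*{Plan of the paper}

The drift is removed and the optimal controls are found in \S\ref{sec:control}. In \S\ref{sec:continuity} we turn plans into solutions of the continuity equation, and solutions into approximate plans. Theorem \ref{thm:main} follows in \S\ref{sec:bb}. Appendix \ref{app} checks the classical method of characteristics in the form that we need.

\section{The control system without drift and its cost function}\label{sec:control}

The hypotheses of \cite{EJM25} are as follows.

\begin{assumption}\label{asmp}
Let $\beta:=\lfloor d/n\rfloor$.
\begin{enumerate}[(i)]
\item $M$ and $N$ are continuous on $[0,T]$.
\item On some interval $(t',T)$ with $0\le t'<T$, $M$ is of class $C^{\beta-1}$ and $N$ is of class $C^\beta$. Their derivatives up to these orders have finite limits at $T$.
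\item With $P_0:=N$ and $P_k:=P_{k-1}'-MP_{k-1}$ for $1\le k\le\beta$, the matrix $\big(P_0(T_-),\dots,P_\beta(T_-)\big)$ has rank $d$.
\end{enumerate}
\end{assumption}

\subsection{Removing the drift}

Let $S\in C^1([0,T];\R^{d\times d})$ be the solution of $S'=-SM$ with $S(T)=I$. Every $S(t)$ is invertible. We set
\begin{equation}\label{eq:c}
B:=SN,\qquad c(z):=\inf\left\{\norm{\alpha}_{L^p}^p\ :\ \int_0^TB(t)\alpha(t)\dd t=z\right\},\quad z\in\R^d .
\end{equation}

\begin{lemma}\label{lem:reduction}
The function $B$ is continuous, and for $\xi\in\R^d$
\begin{equation}\label{eq:ND}
B(t)^\top\xi=0\ \text{ for all }t\in[0,T]\quad\Longrightarrow\quad\xi=0 .
\end{equation}
Moreover $c_p(x,y)=c(y-S(0)x)$. In each of \eqref{eq:static} and \eqref{eq:dynamic}, there is a cost-preserving bijection between the competitors for the data $(M,N,\mu,\nu)$ and those for the data $(0,B,S(0)_\sharp\mu,\nu)$.
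\end{lemma}

\begin{proof}
On $(t',T)$ we have $(SP_{k-1})'=SP_k$, and so $B^{(k)}=SP_k$ for $0\le k\le\beta$. If $\xi^\top B\equiv0$, then differentiating and letting $t\to T$ gives $\xi^\top P_k(T_-)=0$ for these $k$. Hence $\xi=0$.

Since $(S\gamma)'=S(\gamma'-M\gamma)$, equation \eqref{eq:system} is equivalent to $(S\gamma)'=B\alpha$. This gives the formula for $c_p$, and plans correspond through $(x,y)\mapsto(S(0)x,y)$.

For the dynamic problem put $\tilde\rho_t:=S(t)_\sharp\rho_t$ and $\tilde u_t:=u_t\circ S(t)^{-1}$. The action is unchanged. Narrow continuity and the moment conditions are preserved in both directions, because $S$ and $S^{-1}$ are continuous on $[0,T]$. Finally, $\varphi(t,x)=\psi(t,S(t)x)$ defines a bijection $\psi\mapsto\varphi$ of $C_c^1((0,T)\times\R^d)$, and
\[
\big(\partial_t\varphi+\nabla\varphi\cdot(Mx+Nu)\big)(t,x)=\big(\partial_t\psi+\nabla\psi\cdot B\tilde u\big)(t,S(t)x).
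\]
The two continuity equations are therefore equivalent.
\end{proof}

\emph{From now on we take $M=0$ and $N=B$, where $B$ is continuous and satisfies \eqref{eq:ND}.} In particular $c_p(x,y)=c(y-x)$.

\begin{remark}\label{rem:general}
Parts (ii) and (iii) of Assumption \ref{asmp} serve only to obtain \eqref{eq:ND}. That property holds for any system that is controllable on $[0,T]$, since a vector $\xi$ with $B^\top\xi\equiv0$ is orthogonal to every $\int_0^TB\alpha\dd t$.
\end{remark}

\subsection{The optimal controls}

These come from a convex minimisation in $\R^d$.

\begin{lemma}\label{lem:control}
There are a continuous map $a:[0,T]\times\R^d\to\R^n$ and a constant $K$ such that, for all $t$ and $z$,
\[
\int_0^TB(s)a(s,z)\dd s=z,\qquad \int_0^T|a(s,z)|^p\dd s=c(z),\qquad |a(t,z)|\le K|z|,\qquad |z|^p\le Kc(z).
\]
In particular, $c$ is continuous.
\end{lemma}

\begin{proof}
Let $j(w):=|w|^{q-2}w$, with $j(0)=0$, be the gradient of $|w|^q/q$ on $\R^n$. The function
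\[
H(\xi):=\frac1q\int_0^T|B(t)^\top\xi|^q\dd t\qquad\text{is $C^1$, with}\qquad\nabla H(\xi)=\int_0^TB(t)\,j\big(B(t)^\top\xi\big)\dd t .
\]
By \eqref{eq:ND} and homogeneity, $H$ is strictly convex and $qH(\xi)\ge\kappa|\xi|^q$ for some $\kappa>0$. So the equation $\nabla H(\xi)=z$ has exactly one solution $\xi_z$, the minimiser of $H(\xi)-\xi\cdot z$. From $\kappa|\xi_z|^q\le qH(\xi_z)=\xi_z\cdot z$ we get $|\xi_z|^{q-1}\le|z|/\kappa$. The map $z\mapsto\xi_z$ is thus locally bounded and has closed graph, so it is continuous.

Set $a(t,z):=j(B(t)^\top\xi_z)$. This map is continuous and has the first and third properties. Also $|a(t,z)|^p=|B(t)^\top\xi_z|^q$. For any $\alpha\in L^p$ with $\int_0^TB\alpha\dd t=z$, H\"older's inequality gives
\[
\norm{a(\cdot,z)}_{L^p}^p=\xi_z\cdot z=\int_0^TB^\top\xi_z\cdot\alpha\dd t\le\norm{a(\cdot,z)}_{L^p}^{p-1}\norm{\alpha}_{L^p}
\qquad\text{and}\qquad |z|\le\norm{B}_{L^q}\norm{\alpha}_{L^p}.
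\]
These yield the second and fourth properties.
\end{proof}

\begin{remark}
This also recovers \cite[Theorem 1.3]{EJM25}. The optimal control is unique by the strict convexity of $\norm{\cdot}_{L^p}^p$. By \eqref{eq:c}, $c^{1/p}$ is a quotient norm on $\R^d$, and hence is Lipschitz.
\end{remark}

\section{The continuity equation and transport plans}\label{sec:continuity}

Throughout this section $\mu,\nu\in\PP_p(\R^d)$ are fixed.

\subsection{From a plan to a solution}

We send each particle along its optimal trajectory and average the controls of the particles that meet.

\begin{lemma}\label{lem:easy}
For every $\pi\in\Pi(\mu,\nu)$ there is $(\rho,u)\in\cadm(\mu,\nu)$ with
\[
\A(\rho,u)\le\int c(y-x)\dd\pi(x,y)<\infty .
\]
\end{lemma}

\begin{proof}
Define
\[
Y_t(x,y):=x+\int_0^tB(s)a(s,y-x)\dd s,\qquad\rho_t:=(Y_t)_\sharp\pi .
\]
By Lemma \ref{lem:control}, $Y$ is continuous, $Y_0=x$, $Y_T=y$, and $|Y_t|\le C(|x|+|y|)$ for a constant $C$. Hence $\rho$ is a narrowly continuous curve from $\mu$ to $\nu$ with bounded $p$-th moments.

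On $[0,T]\times\R^d\times\R^d$ with the probability measure $T^{-1}\mathrm{d}t\otimes\pi$, consider the random variables $Z:=(t,Y_t(x,y))$ and $U:=a(t,y-x)$. The law of $Z$ is $T^{-1}\mathrm{d}\rho_t\dd t$, and $U\in L^p$ because $|U|\le K|y-x|$. Choose a Borel map $u$ with $u(Z)=\E[U\mid Z]$. By Jensen's inequality,
\[
\A(\rho,u)=T\,\E|u(Z)|^p\le T\,\E|U|^p=\int c(y-x)\dd\pi<\infty .
\]
If $\varphi\in C_c^1((0,T)\times\R^d)$, then $B(t)^\top\nabla\varphi(Z)$ is a bounded function of $Z$. The left-hand side of \eqref{eq:CE} therefore equals
\[
T\,\E\big[\partial_t\varphi(Z)+\nabla\varphi(Z)\cdot B(t)U\big]=\int\!\!\int_0^T\frac{\mathrm{d}}{\mathrm{d}t}\varphi(t,Y_t)\dd t\dd\pi=0 .\qedhere
\]
\end{proof}

\subsection{From a solution to an approximate plan}

We identify a non-negative function on $\R^d$ with the measure that has it as Lebesgue density. The next lemma is the classical method of characteristics. It expresses a pointwise identity, so the total mass is allowed to be infinite. The verification is in Appendix \ref{app}.

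\begin{lemma}\label{lem:liouville}
Let $v:[0,T]\times\R^d\to\R^d$ be Borel and $C^2$ in $x$, with $|v_t|+|\nabla v_t|+|\nabla^2v_t|\le g(t)$ for some $g\in L^1(0,T)$. Let $r\ge0$ be such that $r$ and $\nabla r$ are bounded and continuous on $[0,T]\times\R^d$, and
\begin{equation}\label{eq:pointwise}
r_t(x)-r_s(x)=-\int_s^t\dive(r_\tau v_\tau)(x)\dd\tau\qquad\text{for all }x\in\R^d,\ 0\le s\le t\le T .
\end{equation}
Then the flow $X_t(x)=x+\int_0^tv_\tau(X_\tau(x))\dd\tau$ is defined on $[0,T]\times\R^d$, and $(X_t)_\sharp r_0=r_t$ for every $t$.
\end{lemma}

Fix a smooth probability density $\chi$ supported in the unit ball of $\R^d$, and let $\chi_\eps:=\eps^{-d}\chi(\cdot/\eps)$. The following statement takes the place of the superposition principle.

\begin{lemma}\label{lem:key}
For every $(\rho,u)\in\cadm(\mu,\nu)$ and $\eps>0$ there is a probability measure $\pi$ on $\R^d\times\R^d$ whose first marginal equals $\chi_\eps*\mu$, whose second marginal is at most $\chi_\eps*\nu+\eps$, and which satisfies
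\[
\int c(y-x)\dd\pi(x,y)\le\A(\rho,u).
\]
\end{lemma}

\begin{proof}
The function $h(t):=\norm{u_t}_{L^p(\rho_t)}$ lies in $L^p(0,T)$. After setting $u_t=0$ on a null set of times, it is finite everywhere. Define
\[
r_t:=\chi_\eps*\rho_t+\eps,\qquad m_t:=\chi_\eps*(u_t\rho_t),\qquad w_t:=\frac{m_t}{r_t},\qquad v_t:=B(t)w_t .
\]
Each spatial derivative of $r$, including that of order zero, is bounded, and is jointly continuous because $\rho$ is narrowly continuous. Each spatial derivative of $m_t$ is bounded by a constant times $h(t)$. Since $r\ge\eps$, the fields $w_t$, $v_t$ and their first two derivatives are bounded on all of $\R^d$ by $C_\eps h(t)$.

Fix $x$ and test \eqref{eq:CE} with $(t,y)\mapsto\theta(t)\chi_\eps(x-y)$, where $\theta\in C^1_c(0,T)$. This gives $\partial_tr_t(x)=-\dive(B(t)m_t)(x)=-\dive(r_tv_t)(x)$ in the sense of distributions on $(0,T)$. As $t\mapsto r_t(x)$ is continuous on $[0,T]$, \eqref{eq:pointwise} follows. By Lemma \ref{lem:liouville}, the flow $X$ of $v$ satisfies $(X_t)_\sharp r_0=r_t$. We take
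\[
\pi:=(\mathrm{id},X_T)_\sharp(\chi_\eps*\mu).
\]
Its first marginal is $\chi_\eps*\mu$. Since $\chi_\eps*\mu\le r_0$, its second marginal is at most $(X_T)_\sharp r_0=r_T=\chi_\eps*\nu+\eps$.

It remains to bound the cost. H\"older's inequality gives $|m_t|^p\le(\chi_\eps*\rho_t)^{p-1}\,\chi_\eps*(|u_t|^p\rho_t)$, and hence
\[
|w_t|^p\,r_t=\frac{|m_t|^p}{r_t^{p-1}}\le\chi_\eps*(|u_t|^p\rho_t).
\]
Moreover $X_T(x)-x=\int_0^TB(t)w_t(X_t(x))\dd t$, so $t\mapsto w_t(X_t(x))$ is a competitor for $c(X_T(x)-x)$ in \eqref{eq:c}. Using $\chi_\eps*\mu\le r_0$ once more, we obtain
\[
\int c(y-x)\dd\pi\le\int_0^T\!\!\int|w_t(X_t(x))|^p\,r_0(x)\dd x\dd t=\int_0^T\!\!\int|w_t|^p\,r_t\dd x\dd t\le\A(\rho,u).\qedhere
\]
\end{proof}

\section{The Benamou--Brenier formula}\label{sec:bb}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:reduction} it suffices to treat the system without drift. Since $\mu\otimes\nu\in\Pi(\mu,\nu)$, Lemma \ref{lem:easy} shows that $\cadm(\mu,\nu)\ne\emptyset$ and that $\D_p(\mu,\nu)\le\CC_p(\mu,\nu)<\infty$.

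Take a minimising sequence $(\rho^k,u^k)_{k\ge1}$ for \eqref{eq:dynamic}, and let $\pi_k$ be given by Lemma \ref{lem:key} for $(\rho^k,u^k)$ and $\eps=1/k$. With $K$ as in Lemma \ref{lem:control},
\[
\int|x|^p\dd\pi_k\le\int(1+|x|)^p\dd\mu,\qquad\int|y-x|^p\dd\pi_k\le K\A(\rho^k,u^k).
\]
So $(\pi_k)$ is tight, and along a subsequence it converges narrowly to a probability measure $\pi^*$. The first marginal of $\pi^*$ is $\lim_k\chi_{1/k}*\mu=\mu$. For every non-negative $f\in C_c(\R^d)$,
\[
\int f(y)\dd\pi^*(x,y)\le\lim_{k\to\infty}\int f(y)\Big(\chi_{1/k}*\nu(y)+\frac1k\Big)\dd y=\int f\dd\nu .
\]
The second marginal of $\pi^*$ is thus at most $\nu$. Both have mass one, so they coincide, and $\pi^*\in\Pi(\mu,\nu)$.

As $c$ is continuous and non-negative,
\[
\CC_p(\mu,\nu)\le\int c(y-x)\dd\pi^*\le\liminf_{k\to\infty}\int c(y-x)\dd\pi_k\le\D_p(\mu,\nu)\le\CC_p(\mu,\nu).
\]
Hence the two values are equal and $\pi^*$ attains \eqref{eq:static}. The pair that Lemma \ref{lem:easy} associates with $\pi^*$ has action at most $\D_p(\mu,\nu)$, so it attains \eqref{eq:dynamic}.
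\end{proof}

\appendix

\section{The method of characteristics}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:liouville}]
We use the Cauchy--Lipschitz theorem for fields that are integrable in time, together with Liouville's formula (cf. \cite[Appendix C]{Son98} and \cite[\S2]{AC14}). Under the stated bounds on $v$, the flow exists and is continuous on $[0,T]\times\R^d$, each $X_t$ is a $C^1$ diffeomorphism of $\R^d$, and
\[
\det\nabla X_t(x)=\exp\int_0^t(\dive v_\tau)(X_\tau(x))\dd\tau .
\]
The chain rule for $r$ along a trajectory needs a word, as $r$ is only absolutely continuous in time. Fix $x$ and write $x_t:=X_t(x)$. For $s\le s'$, \eqref{eq:pointwise} gives
\[
r_{s'}(x_{s'})-r_s(x_s)=\int_s^{s'}\Big(\nabla r_{s'}(x_\tau)\cdot v_\tau(x_\tau)-\dive(r_\tau v_\tau)(x_s)\Big)\dd\tau .
\]
Sum this over a partition of $[0,t]$ and let the mesh tend to zero. The integrands are bounded by a multiple of $g$, the function $\nabla r$ is continuous, and $\dive(r_\tau v_\tau)$ is continuous in space. By dominated convergence,
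\[
r_t(x_t)-r_0(x)=-\int_0^tr_\tau(x_\tau)\,(\dive v_\tau)(x_\tau)\dd\tau .
\]
Solving this scalar linear equation gives $r_t(X_t(x))\det\nabla X_t(x)=r_0(x)$. By the change of variables formula, this means that $(X_t)_\sharp r_0=r_t$.
\end{proof}

\end{document}
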